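\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\YES}{\mathrm{YES}}
\newcommand{\NO}{\mathrm{NO}}

\title{On Classifying Processes: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morvai and Weiss proved that successive observations of a stationary and
ergodic binary process cannot separate the finite order Markov chains from
the processes which are not finitarily Markovian. We give a short,
self-contained proof, under weaker hypotheses. It uses one process, in which
each symbol is either a fresh coin toss or a copy of an earlier symbol.
\end{abstract}

\section{Introduction and Statement of Results}

Let ${\cal G}$ be a class of stationary and ergodic binary processes, and
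write $X_m^n=(X_m,\dots,X_n)$. Functions $g_n:\{0,1\}^n\to\{\YES,\NO\}$
form a \emph{classification for ${\cal G}$ in probability} if, for every
stationary and ergodic binary process, $P(g_n(X_1^n)=\YES)$ tends to $1$ when
the process belongs to ${\cal G}$ and to $0$ when it does not. They form a
\emph{pointwise classification} if almost surely they give the correct answer
for all large $n$. The second property implies the first.

Bailey (1976) found a pointwise classification for the independent processes,
and proved that there is none for the mixing Markov chains of unspecified
order. Ornstein and Weiss (1990) studied related questions. Morvai and Weiss
(2005) ruled out a classification, even in probability, for all finite order
Markov chains and for the following larger class. As usual, we index
stationary processes by all the integers.

\bigskip
\noindent
{\bf Definition:} Let $\{X_n\}$ be a stationary and ergodic binary process.
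A word $w\in\{0,1\}^K$, $K\ge0$, of positive probability is a
\emph{memory word} if
$$
P(X_0=1\mid X_{-K-i}^{-1}=yw)=P(X_0=1\mid X_{-K}^{-1}=w)
$$
for all $i\ge1$ and $y\in\{0,1\}^i$ such that the left side is defined and
positive. The process is \emph{finitarily Markovian} if almost every past
$X_{-\infty}^{-1}$ ends in a memory word.

\bigskip
Every stationary and ergodic Markov chain of finite order is finitarily
Markovian. Let ${\cal M}_+$ denote the class of those binary chains whose
transition probabilities all lie in $[1/4,3/4]$. These chains are mixing.
The next example supplies every process that we need.

\begin{example}
Let $\frac12=t_1\ge t_2\ge\cdots$ be numbers tending to zero. Let $\{\xi_n\}$
be independent fair bits. Independently of them, let $\{L_n\}$ be independent
nonnegative integer \emph{lags} with $P(L_n\ge j)=t_j$ for $j\ge1$, so that
$P(L_n=0)=\frac12$. The \emph{copying process} with parameters
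$(t_1,t_2,\dots)$ is given by
\begin{equation}\label{copy}
X_n=\begin{cases}
\xi_n & \text{if } L_n=0,\\
X_{n-L_n} & \text{if } L_n\ge1.
\end{cases}
\end{equation}
Lemma~\ref{basic} below shows that this rule determines the process.
\end{example}

These processes are well known. With bounded lags they are the discrete
autoregressive processes of Jacobs and Lewis (1983). In general they are
random Markov processes in the sense of Kalikow (1990). Their construction by
tracing the lags backwards can be found in Comets, Fern\'andez and Ferrari
(2002) and in De Santis and Piccioni (2015).

\begin{theorem}\label{main}
Let $g_n:\{0,1\}^n\to\{\YES,\NO\}$ be functions such that
\begin{equation}\label{yes}
\limsup_{n\to\infty}P(g_n(Y_1^n)=\YES)=1
\quad\text{for every }\{Y_n\}\in{\cal M}_+.
\end{equation}
Then there is a stationary and ergodic binary process $\{X_n\}$ which is not
finitarily Markovian and satisfies
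$\limsup_{n\to\infty}P(g_n(X_1^n)=\YES)=1$.

Suppose in addition that
\begin{equation}\label{no}
\limsup_{n\to\infty}P(g_n(Z_1^n)=\NO)=1
\end{equation}
for every stationary and ergodic binary process $\{Z_n\}$ which is not
finitarily Markovian. Then this single process $\{X_n\}$ satisfies both
$$
\limsup_{n\to\infty}P(g_n(X_1^n)=\YES)=1
\quad\text{and}\quad
\limsup_{n\to\infty}P(g_n(X_1^n)=\NO)=1.
$$
\end{theorem}

Theorem~1 of Morvai and Weiss (2005) is the special case of the second
assertion in which the upper limits in (\ref{yes}) and (\ref{no}) are limits,
and (\ref{yes}) is required of all stationary and ergodic binary Markov chains
of finite order. By the first assertion, those stronger hypotheses are in fact
incompatible. Hypotheses (\ref{yes}) and (\ref{no}) can hold together, for
instance when $g_n$ answers according to the parity of $n$.

\begin{corollary}\label{cor}
A class ${\cal G}$ of finitarily Markovian processes which contains
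${\cal M}_+$ has no classification, either pointwise or in probability.
This applies to the mixing Markov chains of finite order, to all stationary
and ergodic Markov chains of finite order, and to the class of all finitarily
Markovian processes.
\end{corollary}

\begin{remark}
The proof of Morvai and Weiss alternates between approximating an arbitrary
ergodic process by a Markov chain and approximating it by a process which is
not finitarily Markovian. The second approximation uses a synchronizing word
and a zero entropy process of full support, and a further argument shows that
the limit is ergodic. Baire category could replace the last argument, but
both approximations would still be needed. (For topological arguments in
related problems see Gallo and Leonardi (2015) and Loh (2024).)

Here there is no alternation and no approximation of arbitrary processes. We
only choose the numbers $t_k$. The resulting process is ergodic because it is
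a function of independent variables, and a linear formula for its conditional
probabilities shows that it has no memory word.
\end{remark}

\begin{remark}
Defeating a procedure by fixing the parameters of a process one stage at a
time is an old idea, used by B.~Ryabko (1988), Gy\"orfi, Morvai and Yakowitz
(1998) and D.~Ryabko (2008). Lemma~\ref{coupling} is an elementary instance of
coupling a chain of infinite order with Markov approximations, as in Bressaud,
Fern\'andez and Galves (1999). The contribution of this note is the
observation that, for copying processes, one inductive choice of the
parameters both misleads the functions $g_n$ and destroys every memory word.
\end{remark}

\section{Proofs}

\begin{lemma}\label{basic}
The rule (\ref{copy}) defines a stationary and ergodic process, in which $X_n$
is a function of $(L_m,\xi_m)_{m\le n}$, and
\begin{equation}\label{linear}
P(X_0=1\mid X_{-\infty}^{-1})
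=\frac14+\sum_{j=1}^\infty (t_j-t_{j+1})X_{-j}.
\end{equation}
Every finite word has positive probability. If $t_{k+1}=0$ for some $k$, the
process belongs to ${\cal M}_+$.
\end{lemma}
{\bf Proof:}
Start at $n$, and jump from the current site $m$ to $m-L_m$ as long as
$L_m\ge1$. Each jump leads to a site whose lag has not yet been examined, and
that lag is zero with probability $\frac12$. So almost surely we stop at some
site $m$, and (\ref{copy}) amounts to setting $X_n=\xi_m$. Thus $X_n$ is a
fixed measurable function of $(L_n,\xi_n),(L_{n-1},\xi_{n-1}),\dots$. These
pairs are independent and identically distributed, so $\{X_n\}$ is stationary.
It is ergodic because its invariant events are invariant events of the
sequence of pairs.

The pair $(L_0,\xi_0)$ is independent of $X_{-\infty}^{-1}$, so summing over
the values of $L_0$ gives (\ref{linear}). The right side of (\ref{linear})
lies in $[1/4,3/4]$, hence every word has positive probability. If
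$t_{k+1}=0$, it involves only $X_{-k}^{-1}$, hence the process is in
${\cal M}_+$. \hfill$\Box$

\begin{lemma}\label{nomemory}
If $0<t_{j+1}<t_j/2$ for all $j\ge1$, then the copying process has no memory
word. In particular it is not finitarily Markovian.
\end{lemma}
{\bf Proof:}
Fix a word $w=(w_{-K},\dots,w_{-1})$ and put
$c=\frac14+\sum_{j=1}^K(t_j-t_{j+1})w_{-j}$. The terms of (\ref{linear}) with
$j\ge K+2$ contribute between $0$ and $t_{K+2}$. Averaging (\ref{linear}) over
the pasts ending in $0w$, and over those ending in $1w$, we get
\begin{align*}
P(X_0=1\mid X_{-K-1}^{-1}=0w)&\le c+t_{K+2}\\
&<c+t_{K+1}-t_{K+2}\le P(X_0=1\mid X_{-K-1}^{-1}=1w).
\end{align*}
These two conditional probabilities are positive and different, so $w$ is not
a memory word. \hfill$\Box$

\begin{lemma}\label{coupling}
Let $k\ge1$. The copying processes $\{X_n\}$ with parameters
$(t_1,t_2,\dots)$ and $\{Y_n\}$ with parameters $(t_1,\dots,t_k,0,0,\dots)$
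can be defined on one probability space so that $P(X_n\ne Y_n)\le2t_{k+1}$
for all $n$.
\end{lemma}
{\bf Proof:}
Build $\{Y_n\}$ from the same bits $\xi_n$ as $\{X_n\}$, with the lags
$\min(L_n,k)$. The two processes are jointly stationary, so $d=P(X_n\ne Y_n)$
does not depend on $n$. If $L_0=0$ then $X_0=Y_0$. If $L_0=j$ with
$1\le j\le k$, then $(X_0,Y_0)=(X_{-j},Y_{-j})$, and the latter pair is
independent of $L_0$. Therefore
$$
d\le P(1\le L_0\le k)\,d+P(L_0>k)\le\frac d2+t_{k+1},
$$
which gives $d\le2t_{k+1}$. \hfill$\Box$

\bigskip
\noindent
{\bf Proof of Theorem \ref{main}:}
Put $t_1=\frac12$. Suppose that $t_1>\dots>t_k>0$ have been chosen, and let
$\{Y_n^{(k)}\}$ be the copying process with parameters
$(t_1,\dots,t_k,0,0,\dots)$. It is in ${\cal M}_+$ by Lemma~\ref{basic}, so by
(\ref{yes}) there is an $N_k\ge k$ with
$$
P\bigl(g_{N_k}(Y_1^{(k)},\dots,Y_{N_k}^{(k)})=\YES\bigr)\ge1-t_k.
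$$
Put $t_{k+1}=t_k/(3N_k)$ and continue.

Let $\{X_n\}$ be the copying process with parameters $(t_1,t_2,\dots)$. It is
stationary and ergodic by Lemma~\ref{basic}, and it is not finitarily
Markovian by Lemma~\ref{nomemory}. Under the coupling of Lemma~\ref{coupling},
the probability that $X_n\ne Y_n^{(k)}$ for some $1\le n\le N_k$ is at most
$2N_kt_{k+1}<t_k$. Hence
$$
P\bigl(g_{N_k}(X_1^{N_k})=\YES\bigr)\ge1-2t_k\longrightarrow1 .
$$
As $N_k\to\infty$, this proves the first assertion. The second follows by
applying (\ref{no}) to $\{X_n\}$. \hfill$\Box$

\bigskip
\noindent
{\bf Proof of Corollary \ref{cor}:}
A classification for ${\cal G}$ of either kind satisfies (\ref{yes}). The
process given by Theorem~\ref{main} lies outside ${\cal G}$, yet
$P(g_n(X_1^n)=\YES)$ does not tend to zero, a contradiction. \hfill$\Box$

\end{document}
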